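# LOCAL DIVISIVE MIDRANGE AND k-SINGLE LINKAGES IN THE PLANE: NEAR-LINEAR TIME FOR EVERY FIXED k

Claude

*Autonomous unpublished manuscript*

**Summary.**

Křivánek showed that, for $n$ points in the plane and fixed $k$, the divisive midrange and $k$-single linkages take $O(n\log n)$ time under the global strategy and $O(n^2\log n)$ time under the local one. We compute the local $k$-single linkage exactly in optimal $O(n\log n)$ time for fixed $k$, and the local midrange linkage in $O(n\log^3 n)$ time. Our algorithms choose how ties between equal weights are broken. We also improve the bounds for general metrics and extend the $k$-single algorithm to every fixed dimension.

## I. Introduction and background

Divisive single linkage splits a cluster at the longest edge of its minimum spanning tree. Křivánek [7] generalized it by weighting each tree edge with a statistic of all distances across the corresponding cut. The clusters are still subtrees, so the hierarchies remain connected admissible. This paper concerns the time needed to compute them.

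Let $X$ be a set of $n$ distinct points in a metric space, let $|xy|$ denote distance, and fix a minimum spanning tree $T$ of $X$. A *cluster* is the vertex set of a subtree of $T$, and its edges are those of the subtree. A pair $\{x,y\}$ *crosses* an edge $e$ if $e$ lies on the path of $T$ from $x$ to $y$. The *cut* of $e$ in a cluster $C$ consists of the pairs of $C$ that cross $e$. By minimality of $T$, the smallest length in the cut is $|e|$. The weight $w_C(e)$ is

(i) in the *midrange* linkage, $|e|$ plus the greatest length in the cut;

(ii) in the *$k$-single* linkage, the $k$-th smallest length in the cut;

(iii) in the *$k$-th greatest* variant of (ii), the $k$-th greatest length in the cut.

Here $1\le k<n$. A cut with fewer than $k$ pairs gets weight $\infty$ in (ii) and $0$ in (iii). This convention matters only for clusters of at most $k$ points.

The *global* strategy removes the edges of $T$ in decreasing order of $w_X$. The *local* strategy starts with $X$ and divides each current cluster $C$ at an edge maximizing $w_C$. We call such a division *legal*. An algorithm must output a hierarchy obtained by legal divisions, and it may choose freely among tied edges. It suffices to find the order of removal, since the hierarchy is then assembled by merging in reverse order. We use the real RAM with square roots.

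The principal planar result of [7, Theorem 12] is an $O(n\log n)$ bound for the global linkages (i) and (ii), with $k$ fixed. Reweighting after each division gives $O(n^2\log n)$ for the local ones [7, Theorem 13]. Planar complete linkage has since been computed in near-linear time [8], but we know of no later improvement for these local linkages. The difficulty is that one division can change linearly many weights.

The table compares the bounds for the local strategy, with $k$ fixed. The theorems give the dependence on $k$.

| input | linkage | in [7] | here |
|---|---|---|---|
| metric | midrange | $O(n^2\log n)$ | $O(n^2)$, Theorem 2 |
| metric | $k$-single | $O(n^3)$ | $O(n^2\log n)$, Theorem 3 |
| plane | midrange | $O(n^2\log n)$ | $O(n\log^3 n)$, Theorem 4 |
| plane | $k$-single | $O(n^2\log n)$ | $O(n\log n)$, Theorem 5 |

Theorem 5 also covers the global strategy and higher dimensions. Variant (iii) is defined in [7] but is not treated in the planar proof there. Theorem 6 computes it in the plane in $O(n\log^5 n)$ time for fixed $k$.

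A standard counting argument shows that the last row of the table is optimal.

THEOREM 1. *Each of these linkages requires depth $\Omega(n\log n)$ in algebraic computation trees, even for points on a line.*

Proof. On a line, every cluster is an interval of the sorted order. A binary hierarchy has this property for only $2^{n-1}$ orders of its points. Hence at least $n!/2^{n-1}$ different outputs occur. □

## II. Local linkages in a metric space

We first show that the local midrange hierarchy, although defined from the top down, can be computed from the bottom up.

Number the edges $e_1,\dots,e_{n-1}$ of $T$ by nondecreasing length and insert them in this order into an empty forest. Each edge receives a number $t(e_i)$ when it is inserted. For $x,y$ in one component, let $\tau(x,y)$ be the maximum of $t$ on the path between them, with $\tau(x,x)=0$. If $e_i=\{a,b\}$ joins the components $A\ni a$ and $B\ni b$, put

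$$t(e_i)=\max\bigl\{\,|e_i|+|xy|\ ;\ x\in A,\ y\in B,\ |e_i|+|xy|\ge\max(\tau(x,a),\tau(b,y))\,\bigr\}.\tag{1}$$

The pair $(a,b)$ always qualifies. The *key* of $e_i$ is $(t(e_i),i)$, and keys are compared lexicographically.

LEMMA 1. *If the edges of $T$ are removed in decreasing order of keys, every division is legal for the midrange linkage.*

Proof. Let $e$ be the next edge to be removed and $C$ its cluster. Let $(x,y)$ attain $t(e)$ in (1). Every other edge on the path from $x$ to $y$ has a smaller index than $e$ and a value at most $t(e)$. It therefore has a smaller key and is still present. Thus $x,y\in C$, and $w_C(e)\ge t(e)$.

Suppose that some edge $g$ of $C$ has $w_C(g)=|g|+|x'y'|>t(e)$, where $\{x',y'\}$ is in its cut. Let $e_j$ be the edge of largest index on the path from $x'$ to $y'$. These two points lie one in each of the components joined by $e_j$, and $|e_j|+|x'y'|\ge w_C(g)>t(e)$. All edges of $C$ have value at most $t(e)$, so the pair qualifies in (1) for $e_j$. This gives $t(e_j)>t(e)$, a contradiction. Hence $e$ maximizes $w_C$. □

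THEOREM 2. *In any metric given by its distance matrix, the local divisive midrange linkage can be computed in $O(n^2)$ time.*

Proof. Construct $T$ in $O(n^2)$ time. For each $i$, compute $\tau(\cdot,a)$ and $\tau(b,\cdot)$ by traversal and evaluate (1) directly. Each pair of points is examined for exactly one $i$. □

For the $k$-single linkage we maintain the weights implicitly. Let $G$ be any set of pairs. A pair is *live* while no edge that it crosses has been removed. Let $w^G(e)$ be the $k$-th smallest length of a live pair of $G$ crossing $e$, or $\infty$ if there are fewer than $k$ such pairs. We store this information in a top tree [2], much as covering information is stored for 2-edge connectivity in [6].

LEMMA 2. *The edges of $T$ can be removed one at a time, always choosing a remaining edge of maximum $w^G$, in total time $O(k(|G|+n)\log n)$. All initial values of $w^G$ can be listed within the same time.*

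Proof. A top tree is a binary tree of height $O(\log n)$, constructible in $O(n\log n)$ time [2]. Its leaves are the edges of $T$. The edges below a node $N$ form a subtree, also denoted $N$, that shares at most two *boundary* vertices with the rest of $T$. The other vertices of $N$ are *inner*. We keep the top tree fixed.

The *spine* of a leaf is its edge. The spine of another node is the edge set of the path between its two boundary vertices, and is empty if it has fewer than two. If a path of $T$ has no end at an inner vertex of $N$, then it shares with $N$ either no edge or exactly the spine. In particular, every spine of a non-leaf is a union of spines of children. We call these children *spinal*. A node with nonempty spine is *final* if it is not a spinal child. The spines of the final nodes partition the edges of $T$.

For each $\{x,y\}\in G$, descend from the root, stopping at leaves and at nodes in which neither $x$ nor $y$ is inner. The nodes in which a given vertex is inner form a chain, so $O(\log n)$ nodes are visited. At a stopping node $N$, put the pair in a list $\Lambda(N)$ if its path contains the nonempty spine of $N$. This is tested on one spine edge in constant time by preorder numbers. The chosen spines partition the path. We process $G$ in sorted order and keep the lists doubly linked.

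For $e$ in the spine of $N$, consider the lists at the nodes from the leaf $e$ up to $N$. Let $v(e,N)$ be the sorted vector of the $k$ smallest lengths in them, padded with $\infty$. If $N$ is final, its last entry is $w^G(e)$. Thus any one weight can be found in $O(k\log n)$ time.

At $N$ we store the coordinatewise maximum $v(N)$ of $v(e,N)$ over the remaining spine edges $e$. The vector is void, and is ignored, if no such edge remains. For a sorted vector $v$, let $c_\theta(v)$ count its entries smaller than $\theta$. A coordinatewise maximum corresponds to a minimum of these counts. Hence, at a non-leaf,

$$c_\theta(v(N))=\min\Bigl(k,\ c_\theta(\Lambda(N))+\min_{N'\text{ spinal child}}c_\theta(v(N'))\Bigr)\quad\text{for all }\theta.\tag{2}$$

So $v(N)$ is obtained in $O(k)$ time: take the coordinatewise maximum for the spinal children, merge it with $\Lambda(N)$, and keep $k$ entries. Each node also records the final node in its subtree whose vector has the largest last entry.

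The root now gives the maximum weight $\theta$ and a final node $N$ attaining it, so that $c_\theta(v(N))<k$. Descend from $N$, always to a spinal child minimizing $c_\theta$. By (2), we reach a remaining edge $e$ crossed by fewer than $k$ live pairs shorter than $\theta$. Thus $w^G(e)=\theta$.

To remove $e$, read the live pairs crossing it from the lists of the nodes whose spines contain it. Delete each such pair from its lists and recompute, from the bottom up, the nodes visited by its descent. Recompute the leaf $e$ and its ancestors too. Each pair and each edge is deleted once, at cost $O(k\log n)$. □

Taking all pairs for $G$, we obtain the following.

THEOREM 3. *In any metric given by its distance matrix, the local divisive $k$-single linkage can be computed in $O(kn^2\log n)$ time.* □

## III. Midrange linkage in the plane

Let $X$ lie in the Euclidean plane, where $T$ is found in $O(n\log n)$ time [11]. We shall evaluate (1) without examining all pairs.

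We use the following known tool. A set of $m$ sites $y$ with real weights $\omega(y)$ can be preprocessed in $O(m\log m)$ time so that, for any point $x$, a site maximizing $|xy|+\omega(y)$ is found in $O(\log m)$ time. This is point location [13] in Rappaport's farthest-site Voronoi diagram of discs [12]. Adding a constant to all weights does not change the answers, so their signs are immaterial.

Let $\mu(x,y)$ be the largest key on the path from $x$ to $y$, with $\mu(x,x)=(0,0)$. Its first coordinate is $\tau(x,y)$. Once $x$ and $y$ are in one component of the growing forest, $\mu(x,y)$ never changes, and dynamic trees [14] return it in $O(\log n)$ time. The path from $b$ to $y$ is the symmetric difference of the paths from $b$ to $p$ and from $p$ to $y$. Consequently

$$\mu(b,y)\le\max(\mu(b,p),\mu(p,y)),\quad\text{with equality if }\mu(b,p)\ne\mu(p,y).\tag{3}$$

A *centroid* of $R\subseteq X$ is a vertex $p$ such that every component of $T-p$ contains at most $|R|/2$ points of $R$. To find one, root $T$ once and for all, list $R$ in preorder as $y_1,\dots,y_m$, and take the deepest of the lowest common ancestors of $y_j$ and $y_{j+\lfloor m/2\rfloor}$. Its subtree contains more than half of $R$, and the subtree of no child does. This takes $O(m\log n)$ time. The centroid found lies on a path between points of $R$, so it belongs to any component containing $R$.

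A *query* is a triple $(x,b,\ell)$ of a point, a vertex and a number. A vertex $y$ is *eligible* for it if $\ell+|xy|\ge\tau(b,y)$.

LEMMA 3. *A subset $Y$ of a component of the forest can be preprocessed in $O(|Y|\log^2 n)$ time with the following effect. At any later moment, for any query with $b$ in the component containing $Y$, we can find an eligible point of $Y$ farthest from $x$, or report that none exists, in $O(\log^2 n)$ time.*

Proof. We build a ternary tree of subsets with root $Y$. At a set $R$ with $|R|\ge2$, find a centroid $p$ and a median $h$ of the values $\mu(p,y)$, $y\in R$. The children $R^<,R^=,R^>$ consist of the points with $\mu(p,y)<h$, $=h$ and $>h$, respectively.

The sets $R^<$ and $R^>$ have at most $|R|/2$ points. So does $R^=$, since it either equals $\{p\}$ or lies beyond the edge with key $h$, in one component of $T-p$. The height is therefore $O(\log n)$.

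At $R$ we store unweighted farthest-site structures for $R^<$ and $R^=$, and one for $R^>$ with weights $-\tau(p,y)$. Each level takes $O(|Y|\log n)$ time to build.

A query starts at the root and proceeds at $R$ as follows.

1. Record a point of $R^<$ and a point of $R^=$ farthest from $x$, if they exist. Put $\delta=\mu(b,p)$.
2. If $\delta>h$, go to $R^>$.
3. Otherwise, if some $y_0\in R^>$ has $|xy_0|-\tau(p,y_0)\ge-\ell$, go to $R^>$.
4. Otherwise, go to $R^<$ if $\delta<h$, and to $R^=$ if $\delta=h$.

It stops at an empty set or at a singleton, whose point is recorded. We return the farthest eligible recorded point. The time is $O(\log^2 n)$.

For correctness, let $y^*$ be a farthest eligible point of $R$, and suppose that it is not in the child entered. It suffices to show that Step 1 records an eligible point at least as far from $x$.

In Step 2, (3) gives $\mu(b,\cdot)=\delta$ on $R^<\cup R^=$. The eligibility threshold is constant there, so the recorded point of the child containing $y^*$ is eligible.

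In Steps 3 and 4 we have $\delta\le h$. By (3), $\mu(b,\cdot)=\mu(p,\cdot)>h$ on $R^>$, and $\mu(b,\cdot)\le h$ on $R^<\cup R^=$. Thus Step 3 tests precisely whether $R^>$ has an eligible point $y_0$. If it has, the recorded point $y'$ of the child containing $y^*$ satisfies

$$\ell+|xy'|\ge\ell+|xy^*|\ge\ell+|xy_0|\ge\tau(b,y_0)\ge\tau(b,y').$$

In Step 4, $y^*\notin R^>$. So either $\delta<h$ and $y^*\in R^=$, or $\delta=h$ and $y^*\in R^<$. In both cases (3) gives $\mu(b,\cdot)=h$ throughout the child containing $y^*$, and its recorded point is again eligible. □

THEOREM 4. *The local divisive midrange linkage of $n$ points in the Euclidean plane can be computed in $O(n\log^3 n)$ time.*

Proof. By Lemma 1 it suffices to evaluate (1). Following the logarithmic method of Bentley and Saxe [3], we partition each component into *blocks* whose sizes are distinct powers of two. Each block is preprocessed by Lemma 3.

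Let $e_i=\{a,b\}$ join $A$ and $B$, where $s=|A|\le|B|=m$.

1. Preprocess temporarily the union of the blocks of $B$ of size at most $s$. {It has fewer than $2s$ points.}
2. For every $x\in A$, put the query $(x,b,|e_i|)$ to this union and to each larger block of $B$. Let $y_x$ be the farthest answer. {It exists, as $b$ is eligible.}
3. Let $t(e_i)$ be the maximum of $|e_i|+|xy_x|$ over those $x$ for which this number is at least $\tau(x,a)$.
4. Insert $e_i$ and pool the blocks of $A$ and $B$. While two have equal size, replace them by their union and preprocess it.

For fixed $x$, if any eligible $y$ satisfies $|e_i|+|xy|\ge\tau(x,a)$, then so does $y_x$. Hence Step 3 computes (1).

Each $x\in A$ makes at most $2+\log_2(m/s)\le3\log_2((m+s)/s)$ queries, while its component grows from $s$ to $m+s$ points. These bounds telescope to at most $3\log_2 n$ queries per point. A point is on the smaller side at most $\log_2 n$ times, so the sets in Step 1 have total size $O(n\log n)$. The same holds in Step 4, where the block of a point doubles at each rebuilding. Lemma 3 now gives the time bound. □

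## IV. k-single linkages in the plane and in fixed dimension

Let $X\subset\mathbb R^d$, with $d\ge2$ fixed. We shall construct in advance one sparse set $G$ that gives the correct weights in all clusters of more than $k$ points that can arise. Lemma 2 then does the rest.

Call a cluster *reachable* if it is obtained from $X$ by legal $k$-single divisions. Let $L(C)$ be the length of the longest edge of $C$. The main observation is that legal divisions leave dense groups of points intact.

LEMMA 4. *Let $C$ be reachable and $|C|>k$.*

*(a) Every edge $e$ of $C$ has $w_C(e)\le kL(C)$.*

*(b) If $S\subseteq X$ meets $C$, $|S|>k$ and $\operatorname{diam}S<L(C)$, then $S\subseteq C$.*

Proof. (a) Extend $e$ to a subtree of $C$ with $k+1$ vertices. At least $k$ of its pairs cross $e$, and each has length at most $kL(C)$.

(b) Otherwise, some division on the way from $X$ to $C$ is the first to split $S$. Let it divide $C'\supseteq C\cup S$ at $e'$. At least $|S|-1\ge k$ pairs of $S$ cross $e'$, so $w_{C'}(e')<L(C)\le L(C')$. But the longest edge of $C'$ has weight at least $L(C')$. The division was therefore not legal. □

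The construction of $G$ combines two familiar devices. One is Yao's cones [15], with several neighbors per cone as in fault-tolerant spanners [10]. The other is the use of closest pairs between well-separated groups of small total size, as in minimum spanning tree algorithms [1,9].

Cover $\mathbb R^d$ by $O(1)$ closed simplicial cones such that any two vectors in one cone make an angle of at most $45^\circ$. In the plane, eight sectors suffice. Fix a unit vector $u_\kappa$ in each cone $\kappa$. For $y,z\in x+\kappa$ different from $x$, we have

$$|xz|/\sqrt2\le\langle z-x,u_\kappa\rangle\le|xz|\qquad\text{and}\qquad|yz|<\max(|xy|,|xz|).\tag{4}$$

The second inequality follows from the law of cosines. We construct $G$ as follows, breaking ties arbitrarily.

1. For each $x\in X$ and each $\kappa$, order the other points $z$ of $X\cap(x+\kappa)$ by $\langle z-x,u_\kappa\rangle$. The first $k$, or all if there are fewer, are the *$\kappa$-neighbors* of $x$. Add their pairs with $x$ to $G$. If the $k$-th exists and has value $r$, put $I(x,\kappa)=[r,2kr]$.
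2. Cover the union of these intervals greedily by disjoint intervals $[\rho,2\rho)$, each starting at the smallest uncovered number of the union. For each such $\rho$, let $X_\rho$ consist of the points $x$ for which some $I(x,\kappa)$ meets $[\rho,2\rho)$.
3. In each coordinate, cover $X_\rho$ greedily by disjoint half-open slabs of width $\rho/(dk)$, numbered consecutively. The slabs partition $X_\rho$ into *cells* of diameter less than $\rho/k$. Two distinct cells are *close* if their slab numbers differ by at most $2dk$ in every coordinate.
4. A cell of more than $k$ points is one *part*. Every other cell is broken into singleton parts. For any parts $P,Q$ in close cells, add to $G$ the $k$ shortest pairs between $P$ and $Q$, or all if there are fewer.

LEMMA 5. *If $C$ is reachable, $|C|>k$ and $e$ is an edge of $C$, then $G$ contains $k$ pairs of the cut of $e$ in $C$ with length at most $w_C(e)$.*

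Proof. We may assume that some pair $\{x,y\}$ of the cut with $|xy|\le w_C(e)$ is missing from $G$. By the definition of $w_C(e)$, fewer than $k$ pairs of the cut are shorter than $|xy|$. We first note:

(∗) If $x\in S\subseteq X$, $|S|>k$ and $\operatorname{diam}S<|xy|/k$, then $S$ lies in $C$ on the same side of $e$ as $x$. The same holds for $y$.

Indeed, Lemma 4(a) gives $\operatorname{diam}S<L(C)$, and then Lemma 4(b) gives $S\subseteq C$. If $e$ split $S$, the cut would have $k$ pairs shorter than $|xy|$.

Choose $\kappa$ with $y\in x+\kappa$. Since $y$ is not a $\kappa$-neighbor of $x$, there are $k$ such neighbors $z_1,\dots,z_k$, and the value $r$ of the last satisfies $r\le|xy|$. By (4), the set $\{x,z_1,\dots,z_k\}$ has diameter at most $\sqrt2\,r$.

Suppose that $|xy|>2kr$. Then (∗) puts all $k$ pairs $\{z_j,y\}$ in the cut, and by (4) they are shorter than $|xy|$. This is impossible, so $|xy|\in I(x,\kappa)$. Symmetrically, $|xy|\in I(y,\kappa')$ for some $\kappa'$.

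Hence there is a $\rho$ with $\rho\le|xy|<2\rho$ and $x,y\in X_\rho$. The cells of $x$ and $y$ are distinct. They are close, because fewer than $2dk$ whole slabs fit between $x$ and $y$ in any coordinate.

Let $P\ni x$ and $Q\ni y$ be the parts. Each is a singleton or satisfies the hypothesis of (∗), so all pairs between $P$ and $Q$ are in the cut. Since Step 4 omitted $\{x,y\}$, it added $k$ of these pairs of length at most $|xy|$. □

Let $M(n)$ bound the time for a Euclidean minimum spanning tree in $\mathbb R^d$, with $M(n)/n$ nondecreasing.

LEMMA 6. *The set $G$ has $O(k^{d+1}n\log 2k)$ pairs and can be constructed in time $O\bigl(k^{d+1}\log 2k\cdot(M(n)+n\log^{d-1}n)\bigr)$.*

Proof. In coordinates given by the generators of $\kappa$, the condition $z\in x+\kappa$ says that $z$ dominates $x$. Sweep in one coordinate and keep the swept points in a $(d-1)$-dimensional range tree [11]. Each node stores its $k+1$ points of smallest $\langle z,u_\kappa\rangle$, the extra one allowing for $x$ itself. Step 1 then takes $O(kn\log^{d-1}n)$ time and adds $O(kn)$ pairs.

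Successive values of $\rho$ differ by a factor of at least two. Each $I(x,\kappa)$ therefore meets $O(\log 2k)$ of the intervals, and $\sum_\rho|X_\rho|=O(n\log 2k)$. Each cell is close to $O(k^d)$ others. Sorting and binary search find the sets $X_\rho$, the cells and the close pairs within the stated time.

In Step 4, every part is compared with $O(k^{d+1})$ singletons. Comparing a singleton with $Q$ takes $O(|Q|)$ time by selection and adds at most $|Q|$ pairs. This contributes $O(k^{d+1}|X_\rho|)$ time and pairs.

Now let $|P|,|Q|>k$. A minimum spanning tree of $P\cup Q$ contains a closest pair between $P$ and $Q$. Find such a pair and set its two points aside, $k$ times in all. Any pair avoiding the $2k$ points set aside is at least as long as each of the $k$ pairs found. So $k$ shortest pairs can be selected among the $O(k(|P|+|Q|))$ pairs meeting these points. The time is $O(kM(|P|+|Q|))$.

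The sum of $|P|+|Q|$ over these comparisons is $O(k^d|X_\rho|)$, which also bounds the number of pairs they add. Summing over $\rho$ and removing duplicates by sorting completes the proof. □

THEOREM 5. *For $n$ points in the Euclidean plane, the local divisive $k$-single linkage can be computed in $O(k^4\log 2k\cdot n\log n)$ time, which is optimal for fixed $k$. In any fixed dimension $d\ge2$, both the local and the global divisive $k$-single linkage can be computed in time*

$$O\bigl(k^{d+2}\log 2k\cdot(M(n)+n\log^{d-1}n)\bigr).$$

Proof. Construct $T$ and $G$, and run the algorithm of Lemma 2. For an edge $e$ of a current cluster $C$, the live pairs crossing $e$ are the pairs of $G$ in its cut. Thus $w^G(e)\ge w_C(e)$. By Lemma 5, equality holds if $C$ is reachable and $|C|>k$. By induction, every division of a cluster of more than $k$ points is legal.

In each maximal cluster of at most $k$ points, discard the divisions made and apply Theorem 3 to its subtree. This costs $O(k^2n\log n)$ in total. For the global strategy, we list and sort the initial values $w^G=w_X$.

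Lemmas 2 and 6 give the time bound. In the plane $M(n)=O(n\log n)$, and optimality follows from Theorem 1. □

We finish with the $k$-th greatest variant in the plane. There the edges of $T$ meet only at common endpoints, and all degrees are at most six. The next lemma is a relative of the observation in [7] that the longest pair of a cut joins a point to its farthest neighbor.

LEMMA 7. *Let $X$ be planar, and let $A,B$ be vertex-disjoint paths of $T$ with ends $a\ne a'$ and $b\ne b'$. Some vertices $x\in A$, $y\in B$ satisfy $|xy|>\min(|aa'|,|bb'|)$.*

Proof. Denote the minimum by $r$, and suppose that all distances between vertices of $A$ and of $B$ are at most $r$. By convexity, the same holds for all points of the two drawn paths.

The disc of radius $r$ about $a'$ contains $a',b,b'$. If $a$ were in their convex hull, it would be interior to this disc, contrary to $|aa'|\ge r$. The same argument applies to the other three ends, so the four form a strictly convex quadrilateral. If $aa'$ and $bb'$ were opposite sides, the diagonals would have total length greater than $2r$, which is excluded. Hence $aa'$ and $bb'$ cross.

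Extend $A$ by the two open rays of the line $aa'$ outside the segment, and extend $B$ likewise. Every point on a ray of $A$ is farther than $r$ from $a$ or from $a'$, so these rays miss $B$. Similarly, the rays of $B$ miss $A$. The rays also miss one another. We have two disjoint curves whose ends alternate at infinity, contradicting the Jordan curve theorem. □

LEMMA 8. *Let $X$ be planar and $K=6k(6k+7)$. If $Z$ consists of $K$ longest pairs of a cluster, some edge is crossed by at least $k$ pairs of $Z$.*

Proof. Suppose not. Then each vertex lies on fewer than $6k$ of the paths joining the pairs of $Z$. Root the tree. Repeatedly choose a path whose top vertex is deepest, and discard all paths through that vertex. These include all remaining paths that meet the chosen one. We thus obtain $6k+7$ vertex-disjoint paths.

Mark one vertex on each of them, and take a centroid of the marks. One of its at most six branches has at least $k+1$ marks, and at most half of all marks. The edge $g$ leading into that branch has at least $k+1$ marks on each side. At most one chosen path contains $g$, so $k$ of them lie wholly on each side.

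Match these paths across $g$ and apply Lemma 7. We get $k$ distinct pairs of the cluster crossing $g$. Each is strictly longer than a member of $Z$ and so belongs to $Z$, a contradiction. □

THEOREM 6. *For $n$ points in the Euclidean plane, the local divisive linkage by the $k$-th greatest length can be computed in $O(n\log^5 n+k^4n\log^4 n)$ time.*

Proof. Chan [4, Theorems 4.2 and 5.2] maintains a planar set of $m$ points, after $O(m\log m)$ preprocessing, under insertions, deletions, diameter queries and (by lifting) farthest-neighbor queries. Each operation takes $O(\log^4 m)$ amortized time. We keep these structures for every current cluster $C$.

To divide $C$, we first find a set $Z$ of $K$ longest pairs, or all pairs if there are fewer. Delete the ends of a diametral pair $K$ times, stopping early if fewer than two points remain. Then reinsert the set $U$ of deleted points. A pair avoiding $U$ is no longer than any of the $K$ pairs found, so $Z$ can be chosen among the pairs meeting $U$. For each $u\in U$, list its $K$ farthest points, or all if there are fewer, by queries and temporary deletions. Select $Z$ from the listed pairs. This takes $O(K^2)=O(k^4)$ operations.

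Scan $Z$ by nonincreasing length, adding one to a counter on each edge crossed, until some counter reaches $k$. Top trees support additions along a path, finding the maximum in a tree, and edge removal in $O(\log n)$ time each [2]. The edge found has weight equal to the last length scanned, and no edge has a larger weight. If no counter reaches $k$, then $Z$ contains all pairs of $C$ by Lemma 8, so all weights are zero and any edge will do. Undo the additions and remove the edge.

Find the smaller side by searching both sides alternately. Delete its points from the structures of $C$ and build new structures for them. Each point is moved at most $\log_2 n$ times, at total cost $O(n\log^5 n)$. □

## V. Concluding remarks

For fixed $k$ and $d$, Theorem 5 computes the local $k$-single linkage in the time of a minimum spanning tree, up to a constant factor and an additive $O(n\log^{d-1}n)$. For $d\ge3$, the algorithm of [1] gives expected time $O(n^{2-2/(\lceil d/2\rceil+1)+\varepsilon})$ for every $\varepsilon>0$. The recent preprint [5] obtains $M(n)=O(n\log^{25}n)$ in expectation for $d=3$, and that bound carries over as well.

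For the planar local midrange linkage we have not reached $O(n\log n)$. A factor of $\log^2 n$ remains between Theorems 1 and 4. Our methods also do not cover the median and mean linkages of [7].
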